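\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\hW}{\hat{\mathbf W}}
\newcommand{\hU}{\hat{\mathbf U}}
\newcommand{\hV}{\hat{\mathbf V}}
\newcommand{\hS}{\hat{\mathbf S}}
\newcommand{\hu}{\hat{\mathbf u}}
\newcommand{\Ip}{\mathbf I_p}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\bT}{\boldsymbol\Theta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Asymptotics of Third and Fourth Cumulant Estimates]
{A Short Proof of the Asymptotics of Third and Fourth Cumulant Estimates
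in Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In independent component analysis one estimates a matrix that turns the
observed variables into independent ones. Virta, Nordhausen and Oja
(2015) combined third and fourth cumulants in four such estimates, derived
their limiting distributions, and found that symmetric projection pursuit
and a JADE-type method are equally efficient. This paper proves all four
limit theorems by one short, self-contained argument. First, a plane
rotation gives a scalar equation in the sample cumulants of the recovered
components. Second, multilinearity shows that, to first order, this
equation has a single unknown. The argument needs sixth moments in place of
eighth, and it shows that the two equally efficient estimates differ by
$O_P(n^{-1})$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the large-sample behavior of cumulant-based estimates
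in independent component analysis (ICA). The observations are
\[
\m x_i=\boldsymbol\mu+\boldsymbol\Omega\m z_i,\qquad i=1,\dots,n,
\]
where $\boldsymbol\Omega\in\mathbb R^{p\times p}$ is invertible and the
hidden vectors $\m z_i$ have independent components. The target is the
\emph{unmixing matrix} $\boldsymbol\Omega^{-1}$, up to the signs and the
order of its rows.

\emph{Projection pursuit} methods whiten the data and look for directions
with large marginal cumulants. \citet{DL95} and \citet{HO97} find the
directions one at a time, and \citet{Comon94} finds them jointly. A second
family of methods diagonalizes matrices of joint cumulants. It includes
\emph{FOBI} \citep{Cardoso89}, \emph{JADE} \citep{CS93} and the extensions
of \citet{Moreau01}.

\citet{Ollila10} and \citet{NIMOO11} studied the limiting behavior of
deflation-based projection pursuit, \citet{INO10} that of FOBI, and
\citet{MTNO15} that of the main fourth moment methods, JADE among them.
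\citet{VNO15}, cited below as VNO, gave weights $\alpha$ and $1-\alpha$ to
squared third and fourth cumulants in two methods from each family. Their
main result consists of asymptotic expansions of these four estimates (their
Theorems 4.1.2, 4.2.2, 5.1.1 and 5.2.1), two of which turn out to agree
after a change of weight. For projection pursuit, their proof expands
Lagrangian estimating equations with identities from \citet{NIMOO11}. For
the matrix methods, it takes a perturbation lemma for joint diagonalizers
and expansions of the fourth-order matrices from \citet{MTNO15}, and adds
separate expansions of the third-order matrices. Later, \citet{VNO16} and
\citet{MNOTV17} extended the projection pursuit results, starting from
estimating equations of the same kind. \citet{MZ24} obtain asymptotic
normality for a wide class of cumulant estimates from the general theory of
minimum distance estimation.

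We replace the method-specific expansions and the perturbation lemma with
one statement, Lemma~\ref{lem:key}, about the sample cumulants of the
\emph{recovered} components. It holds for every consistent whitening matrix,
however that matrix was computed. Each of the four expansions, including the
root-$n$ rate, then follows by substitution in a scalar equation. The only
limit theorems used are the law of large numbers and the central limit
theorem.

The tools come from the signal processing literature. Multilinearity, plane
rotations and the description of JADE by cumulants of the output are in
\citet{CS93}, \citet{Comon94} and \citet{Cardoso99}. The idea of linearizing
equations for the output, one pair of components at a time, is due to the
performance analyses of \citet{Cardoso94,Cardoso98}. For fourth cumulants
alone, the first-order agreement of Comon's method and JADE is also known in
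that literature; see \citet{DDV01} and the references there. Our
contribution is a complete proof along these lines of the theorems of VNO.

Sections~\ref{sec:nota} and \ref{sec:model} contain the notation, the
assumptions and the lemma. The projection pursuit estimates are treated in
Section~\ref{sec:uni} and the matrix estimates in Section~\ref{sec:multi}.
Section~\ref{sec:comp} compares them, and Section~\ref{sec:disc} is a brief
discussion. All proofs are in the Appendix.

\section{Notation}\label{sec:nota}

Let $\m z=(z_1,\dots,z_p)^T$ have independent components with zero means and
unit variances. As in VNO, put
\begin{gather*}
\gamma_k=Ez_k^3,\qquad \beta_k=Ez_k^4,\qquad \kappa_k=\beta_k-3,\\
\nu_k=\beta_k-1,\qquad \eta_k=Ez_k^5-\gamma_k,\qquad
\omega_k=Ez_k^6-\gamma_k^2 .
\end{gather*}
Fix $\alpha\in[0,1]$. To treat both orders at once, write
\[
a_3=\alpha,\quad a_4=1-\alpha,\qquad
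\lambda_{3k}=\gamma_k,\quad\lambda_{4k}=\kappa_k,\qquad
d_k=\sum_r a_r\lambda_{rk}^2 .
\]
\emph{The index $r$ always runs over those orders in $\{3,4\}$ for which
$a_r>0$.} Thus the vector $\bl_k=(\lambda_{rk})_r$ has one or two entries.

The average over a random sample of size $n$ from the law of $\m z$ is
denoted by $\ave$. The sample mean is $\bar{\m z}$, and $\hS=(\hat s_{kl})$
is the sample covariance matrix with divisor $n$. Since
$\hat s_{kl}=\ave[z_kz_l]+O_P(n^{-1})$, these two quantities are
interchangeable in our expansions. The residuals of $z_k^2$ and $z_k^3$ after
linear regression on $z_k$ are
\[
h_{3k}=z_k^2-1-\gamma_kz_k,\qquad h_{4k}=z_k^3-\gamma_k-\beta_kz_k ,
\]
and for $k\ne l$ we put
\begin{gather*}
\hat\xi_{rkl}=\ave[h_{rk}z_l],\\
\hat\rho_{3kl}=\sum_{m\ne k,l}\ave[z_mz_kz_l],\qquad
\hat\rho_{4kl}=\sum_{m\ne k,l}\ave[(z_m^2-1)z_kz_l].
\end{gather*}
In the symbols of VNO,
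\begin{align*}
\hat\xi_{3kl}&=\hat r_{kl}-\gamma_k\hat s_{kl}, &
\hat\rho_{3kl}&=\textstyle\sum_{m\ne k,l}\hat r_{mkl},\\
\hat\xi_{4kl}&=\hat q_{kl}-\beta_k\hat s_{kl}, &
\hat\rho_{4kl}&=\textstyle\sum_{m\ne k,l}\hat q_{mkl}-(p-2)\hat s_{kl},
\end{align*}
and these substitutions turn our expansions into theirs. The asymptotic
variances ($ASV$) involve the covariance matrices of $(h_{3k},h_{4k})$ and
$(z_k,z_k^2-1)$,
\[
\bG_k=\begin{pmatrix}\nu_k-\gamma_k^2&\eta_k-\gamma_k\beta_k\\
\eta_k-\gamma_k\beta_k&\omega_k-\beta_k^2\end{pmatrix},\qquad
\bT_k=\begin{pmatrix}1&\gamma_k\\ \gamma_k&\nu_k\end{pmatrix},
\]
where the row and column of an order with weight zero are deleted.

We write $\cum$ for joint cumulants under the empirical distribution. After
centering the variables at their sample means,
$\cum(t,u,v)=\ave[tuv]$ and
\begin{align*}
\cum(t,u,v,w)={}&\ave[tuvw]-\ave[tu]\ave[vw]\\
&-\ave[tv]\ave[uw]-\ave[tw]\ave[uv].
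\end{align*}
Both are symmetric and multilinear. For a string of indices
$I=i_1\cdots i_j$, the symbol $z_I$ stands for the list
$z_{i_1},\dots,z_{i_j}$. The string of $j$ copies of $k$ is written $k^j$,
and a string with at least two different indices is called \emph{mixed}.
Finally, $\m e_1,\dots,\m e_p$ is the standard basis of $\mathbb R^p$.

\section{Independent component model}\label{sec:model}

The theorems of VNO are stated for $\boldsymbol\mu=\m 0$ and
$\boldsymbol\Omega=\Ip$, the case to which affine equivariance reduces the
problem. We use the same setting, so the data are a random sample from the
law of $\m z$. The first assumption below is in force throughout.

\begin{assumption}\label{as:mom}
The components of $\m z$ are independent and standardized. They have finite
fourth moments if $\alpha=1$, and finite sixth moments if $\alpha<1$.
\end{assumption}

\begin{assumption}\label{as:zero}
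At most one of the vectors $\bl_1,\dots,\bl_p$ vanishes.
\end{assumption}

\begin{assumption}\label{as:dist}
No two of the vectors $\bl_1,\dots,\bl_p$ are equal.
\end{assumption}

VNO require sixth and eighth moments, respectively. Parts (i), (ii) and
(iii) of each of their theorems are the cases $\alpha=1$, $\alpha=0$ and
$0<\alpha<1$. In these cases our Assumption~\ref{as:zero} is their
Assumption 3, 4 or 7, and our Assumption~\ref{as:dist} is their Assumption
5, 6 or 8. (Their parts (iii) also admit $\alpha\in\{0,1\}$, but the formulas
are then defined only under the conditions of (i) or (ii).)

All four estimates have the form $\hW=\hU\hV$. The first step is a whitening,
with
\begin{equation}\label{eq:V}
\hV\hS\hV^T=\Ip,\qquad \hV\to_P\Ip ,
\end{equation}
and we write $\m x^*=\hV(\m z-\bar{\m z})$. Except in
Section~\ref{sec:fobi}, $\hV=\hS^{-1/2}$. In the second step, $\hU$ maximizes
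a criterion over orthogonal matrices $\m U=(\m u_1,\dots,\m u_p)^T$. We call
$\hW$ a \emph{local} or \emph{global solution} according to the type of
maximum, and \emph{consistent} if $\hW\to_P\Ip$. Solutions are chosen
measurably, and defining properties need only hold with probability tending
to one.

The recovered components and their sample cumulants are
\[
\m y=\hW(\m z-\bar{\m z}),\qquad c_I=\cum(y_I).
\]
The next lemma describes these cumulants without reference to any
criterion. For a random $\eps>0$, the symbols $O_P(\eps)$ and $o_P(\eps)$
mean $\eps\,O_P(1)$ and $\eps\,o_P(1)$.

\begin{lemma}\label{lem:key}
Let $\hW\hS\hW^T=\Ip$ and $\hW\to_P\Ip$, and put
$\eps=\|\hW-\Ip\|+n^{-1/2}$. Then
\begin{equation}\label{eq:white}
\hW+\hW^T-2\Ip=-(\hS-\Ip)+O_P(\eps^2).
\end{equation}
Further, $c_{k^r}\to_P\lambda_{rk}$, and $c_I=O_P(\eps)$ for every mixed $I$
of length $r$. For $k\neq l$,
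\begin{align}
c_{k^{r-1}l}&=\hat\xi_{rkl}-\lambda_{rk}\hat w_{kl}+o_P(\eps),
\label{eq:c1}\\
c_{l^{r-1}k}&=\hat\xi_{rlk}+\lambda_{rl}(\hat s_{kl}+\hat w_{kl})+o_P(\eps),
\label{eq:c2}\\
\sum_{m\ne k,l}c_{m^{r-2}kl}&=\hat\rho_{rkl}+o_P(\eps).\label{eq:c3}
\end{align}
\end{lemma}

The only element of $\hW$ in the leading terms of
\eqref{eq:c1}--\eqref{eq:c3} is $\hat w_{kl}$, so one equation for each pair
$k,l$ is enough. We obtain it by differentiating the criterion at $t=0$ along
\begin{equation}\label{eq:rot}
\m u_k(t)=\hu_k\cos t+\hu_l\sin t,\qquad
\m u_l(t)=\hu_l\cos t-\hu_k\sin t ,
\end{equation}
with the other rows fixed. The derivatives of $y_k$ and $y_l$ are then $y_l$
and $-y_k$.

Once $\eps=O_P(n^{-1/2})$ has been shown, \eqref{eq:white} gives the part of
the expansion that is common to all the methods,
\begin{equation}\label{eq:common}
\begin{aligned}
\sqrt n(\hat w_{kk}-1)&=-\tfrac12\sqrt n(\hat s_{kk}-1)+o_P(1),\\
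\sqrt n\,\hat w_{lk}&=-\sqrt n\,\hat w_{kl}-\sqrt n\,\hat s_{kl}+o_P(1),
\qquad k\ne l .
\end{aligned}
\end{equation}

\section{Univariate cumulants}\label{sec:uni}

Both projection pursuit estimates use the index
\[
\hat G(\m u)=\sum_r a_r
\cum(\underbrace{\m u^T\m x^*,\dots,\m u^T\m x^*}_{r})^2,
\qquad \|\m u\|=1,
\]
which is a weighted sum of the squared skewness and the squared excess
kurtosis of a projection.

\subsection{Finding the components one at a time}

\begin{definition}\label{def:defl}
In the deflation-based estimate, for $k=1,\dots,p$ in turn, $\hu_k$ maximizes
$\hat G$ over the unit vectors orthogonal to $\hu_1,\dots,\hu_{k-1}$.
\end{definition}

For $l>k$, the vector $\m u_k(t)$ in \eqref{eq:rot} is feasible at step $k$.
Every local solution therefore satisfies
\begin{equation}\label{eq:eeD}
\sum_r ra_r\,c_{k^r}\,c_{k^{r-1}l}=0,\qquad k<l .
\end{equation}

\begin{theorem}\label{th:D}
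Let $d_1,\dots,d_{p-1}>0$. Then Definition~\ref{def:defl} has a consistent
sequence of local solutions. If $d_1>\dots>d_p$, every sequence of global
solutions is consistent after changes of row signs. Every consistent sequence
of local solutions satisfies \eqref{eq:common} and
\[
\sqrt n\,\hat w_{kl}
=\sqrt n\,\frac{\sum_r ra_r\lambda_{rk}\hat\xi_{rkl}}
{\sum_r ra_r\lambda_{rk}^2}+o_P(1),\qquad k<l .
\]
\end{theorem}

\begin{remark}
The hypothesis is Assumption~\ref{as:zero} with the exceptional component, if
there is one, placed last. The formula is undefined otherwise. VNO state no
ordering of the $d_k$, although their proof takes $\pm\m e_1$ to be the only
maximizers at the first step. Theorem~\ref{th:D} covers both readings of
their statement.

Under Assumption~\ref{as:zero} alone, our proof shows that global solutions
approach the signed permutation matrices that list the $d_k$ in
non-increasing order. With ties, the order selected can be random. On the
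event that a given order is selected, the expansion holds with the components
relabeled in that order. To see this, use the consistent local solution for
that order outside the event, and apply the theorem.
\end{remark}

\subsection{Finding the components jointly}

\begin{definition}\label{def:sym}
In the symmetric estimate, $\hU$ maximizes $\sum_k\hat G(\m u_k)$.
\end{definition}

Now two terms of the criterion move under \eqref{eq:rot}, and we get
\begin{equation}\label{eq:eeS}
\sum_r ra_r\,(c_{k^r}\,c_{k^{r-1}l}-c_{l^r}\,c_{l^{r-1}k})=0,
\qquad k\neq l .
\end{equation}

\begin{theorem}\label{th:S}
Under Assumption~\ref{as:zero}, every sequence of global solutions in
Definition~\ref{def:sym} is consistent after reordering the rows and changing
their signs. Every consistent sequence of local solutions satisfies
\eqref{eq:common} and, for $k\ne l$,
\begin{equation}\label{eq:expS}
\sqrt n\,\hat w_{kl}
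=\sqrt n\,\frac{\sum_r b_r(\lambda_{rk}\hat\xi_{rkl}
-\lambda_{rl}\hat\xi_{rlk}-\lambda_{rl}^2\hat s_{kl})}
{\sum_r b_r(\lambda_{rk}^2+\lambda_{rl}^2)}+o_P(1),
\end{equation}
with $b_r=ra_r$.
\end{theorem}

\section{Multivariate cumulants}\label{sec:multi}

For a string $I$ of length $r-2$, let $\m C^I$ be the symmetric matrix with
elements $\cum(x^*_I,x^*_i,x^*_j)$. By multilinearity,
\[
(\hU\m C^I\hU^T)_{kl}=\cum(x_I^*,y_k,y_l).
\]
The two remaining criteria are weighted sums of terms $\|\diag(\m M)\|^2$,
where $\m M=\m U\m C\m U^T$ and $\m C$ is symmetric. Along \eqref{eq:rot},
the elements $M_{kk}$ and $M_{ll}$ have derivatives $2M_{kl}$ and $-2M_{kl}$.
Hence
\begin{equation}\label{eq:dM}
\frac{d}{dt}\|\diag(\m M)\|^2=4(M_{kk}-M_{ll})M_{kl}.
\end{equation}

\subsection{Diagonalizing the compound cumulant matrices}\label{sec:fobi}

\begin{definition}\label{def:fobi}
Let $\hV$ be any matrix satisfying \eqref{eq:V}, and put
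$\m C_r=\sum_m\m C^{m^{r-2}}$. In the compound cumulant estimate, $\hU$
maximizes $\sum_ra_r\|\diag(\m U\m C_r\m U^T)\|^2$.
\end{definition}

VNO take $\hV$ to be a root-$n$ consistent preliminary ICA estimate, which is
a special case of \eqref{eq:V}. The choice $\alpha=0$ gives FOBI. With
$\m M^{(r)}=\hU\m C_r\hU^T$, formula \eqref{eq:dM} yields
\begin{equation}\label{eq:eeC}
\sum_r a_r\bigl(M^{(r)}_{kk}-M^{(r)}_{ll}\bigr)M^{(r)}_{kl}=0,
\qquad k\ne l .
\end{equation}
Since $\m x^*=\hU^T\m y$, we have for all $k,l$
\begin{equation}\label{eq:M}
M^{(3)}_{kl}=\sum_m\Bigl(\sum_j\hat u_{mj}\Bigr)c_{mkl},\qquad
M^{(4)}_{kl}=\sum_m c_{mmkl}.
\end{equation}

\begin{theorem}\label{th:C}
Under Assumption~\ref{as:dist}, every sequence of global solutions in
Definition~\ref{def:fobi} is consistent after reordering the rows and
changing their signs. Every consistent sequence of local solutions satisfies
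\eqref{eq:common} and, for $k\ne l$,
\[
\sqrt n\,\hat w_{kl}
=\sqrt n\,\frac{\sum_r a_r(\lambda_{rk}-\lambda_{rl})
(\hat\xi_{rkl}+\hat\xi_{rlk}+\lambda_{rl}\hat s_{kl}+\hat\rho_{rkl})}
{\sum_r a_r(\lambda_{rk}-\lambda_{rl})^2}+o_P(1).
\]
\end{theorem}

\subsection{Diagonalizing all the cumulant matrices}

\begin{definition}\label{def:jade}
In the estimate based on all cumulant matrices, $\hU$ maximizes
$\sum_ra_r\sum_I\|\diag(\m U\m C^I\m U^T)\|^2$, where $I$ runs over all
strings of length $r-2$.
\end{definition}

The choice $\alpha=0$ gives JADE. After applying \eqref{eq:dM}, the sum over
$I$ is the Euclidean inner product of two vectors ($r=3$) or two matrices
($r=4$). As $\m y=\hU\m x^*$ with $\hU$ orthogonal, replacing $x_I^*$ by
$y_I$ leaves this inner product unchanged. Thus
\begin{equation}\label{eq:eeJ}
\sum_r a_r\sum_I(c_{Ikk}-c_{Ill})\,c_{Ikl}=0,\qquad k\ne l .
\end{equation}

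\begin{theorem}\label{th:J}
Under Assumption~\ref{as:zero}, all conclusions of Theorem~\ref{th:S} hold
for Definition~\ref{def:jade}, with $b_r=a_r$ in \eqref{eq:expS}.
\end{theorem}

\section{Comparison of the estimates}\label{sec:comp}

The numerators in the four expansions are sums of uncorrelated parts, so the
asymptotic variances of VNO can be read off directly.

\begin{corollary}\label{cor:asv}
For the consistent solutions in Theorems~\ref{th:D}--\ref{th:J}, the vector
$\sqrt n\,\mathrm{vec}(\hW-\Ip)$ has a centered normal limit, and
$ASV(\hat w_{kk})=(\kappa_k+2)/4$.

(i) In Theorem~\ref{th:D}, with $\m f_k=(ra_r\lambda_{rk})_r$ and $k<l$,
\[
ASV(\hat w_{kl})=\frac{\m f_k^T\bG_k\m f_k}{(\m f_k^T\bl_k)^2},\qquad
ASV(\hat w_{lk})=ASV(\hat w_{kl})+1 .
\]

(ii) In Theorems~\ref{th:S} and \ref{th:J}, with
$\m f_k=(b_r\lambda_{rk})_r$ and $k\ne l$,
\[
ASV(\hat w_{kl})=
\frac{\m f_k^T\bG_k\m f_k+\m f_l^T\bG_l\m f_l+(\m f_l^T\bl_l)^2}
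{(\m f_k^T\bl_k+\m f_l^T\bl_l)^2}.
\]

(iii) In Theorem~\ref{th:C}, with
$\m g=(a_r(\lambda_{rk}-\lambda_{rl}))_r$ and $k\ne l$,
\[
ASV(\hat w_{kl})=
\frac{\m g^T\bigl(\bG_k+\bG_l+\bl_l\bl_l^T+\sum_{m\ne k,l}\bT_m\bigr)\m g}
{(\m g^T(\bl_k-\bl_l))^2}.
\]
\end{corollary}

Give the symmetric estimate the weight $\alpha_S$, and the estimate based on
all cumulant matrices the weight $\alpha_J$. Their coefficients $(b_3,b_4)$
are $(3\alpha_S,4(1-\alpha_S))$ and $(\alpha_J,1-\alpha_J)$. These are
proportional when $\alpha_S=4\alpha_J/(3+\alpha_J)$, which gives the equality
of variances found by VNO. The estimates themselves then agree more closely
than the expansions show.

\begin{corollary}\label{cor:eq}
Let $\alpha_S=4\alpha_J/(3+\alpha_J)$, and let Assumption~\ref{as:zero} hold.
If $\hW_S$ and $\hW_J$ are consistent local solutions in
Definitions~\ref{def:sym} and \ref{def:jade} with these weights, then
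$\hW_S-\hW_J=O_P(n^{-1})$.
\end{corollary}

\section{Discussion}\label{sec:disc}

Two features keep the proof short. First, every term in the estimating
equations contains a mixed cumulant of $\m y$, which is already small. The
other factors can therefore be replaced by their limits. This is why the
marginal sample cumulants need no central limit theorem, so that fewer
moments suffice, and why the preliminary estimate in
Definition~\ref{def:fobi} needs no rate. Second, the cumulants of $\m y$
depend on the product $\hU\hV$ only. Neither factor is ever expanded, and no
terms from the whitening step have to be canceled afterwards.

The proof also explains the agreement between two of the methods. Apart from
products of two mixed cumulants, \eqref{eq:eeJ} is \eqref{eq:eeS} without the
factor $r$. The argument does rely on multilinearity, and so it does not
cover the general projection indices of \citet{MNOTV17}.

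\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fourth moments give $\hS-\Ip=O_P(n^{-1/2})$, and multiplying out
$\hW\hS\hW^T=\Ip$ around $\Ip$ gives \eqref{eq:white}.

Put $K_I=\cum(z_I)$. By the law of large numbers,
$K_{k^r}\to_P\lambda_{rk}$. If $I$ is mixed and has length $r$, then $K_I$ is
a polynomial in sample averages of monomials of degree at most $r-1$ in each
variable. These monomials have finite variances by Assumption~\ref{as:mom},
and by independence the polynomial vanishes at their expectations. Hence
$K_I=O_P(n^{-1/2})$.

Now use multilinearity:
\[
c_I=\sum_J\hat w_{i_1j_1}\cdots\hat w_{i_rj_r}K_J .
\]
The coefficient of $K_J$ is $1+O_P(\eps)$ if $J=I$, and $O_P(\eps)$
otherwise. Let $I$ be mixed. The mixed strings $J$ together contribute
$K_I+O_P(\eps^2)$. The coefficient of $K_{m^r}$ contains at least two
off-diagonal elements of $\hW$, and is thus $O_P(\eps^2)$, unless $m$ occurs
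$r-1$ times in $I$. Therefore
\begin{equation}\label{eq:lin}
\begin{aligned}
c_{k^r}&=K_{k^r}+O_P(\eps),\\
c_{k^{r-1}l}&=K_{k^{r-1}l}+K_{k^r}\hat w_{lk}+O_P(\eps^2),\qquad k\ne l,\\
c_I&=K_I+O_P(\eps^2)\quad\text{if each index occurs at most $r-2$ times.}
\end{aligned}
\end{equation}
This proves the claims that $c_{k^r}\to_P\lambda_{rk}$ and $c_I=O_P(\eps)$.

It remains to account for the centering in $K_I$. Let $P$ be a monomial of
degree $r-1$ that does not involve $z_l$. Then
\[
\ave[P(\m z-\bar{\m z})(z_l-\bar z_l)]
=\ave[(P(\m z)-EP(\m z))z_l]+o_P(n^{-1/2}).
\]
Indeed, $\bar{\m z}=O_P(n^{-1/2})$ and
$\ave[P(\m z-\bar{\m z})]\to_PEP(\m z)$, while $\ave[Q(\m z)z_l]\to_P0$ for
every monomial $Q$ dividing $P$. Take $P=z_k^{r-1}$ and $P=z_m^{r-2}z_k$,
with $k,l,m$ distinct. For $r=4$, the cumulants are obtained by further
subtracting $3\hat s_{kk}\hat s_{kl}=3\hat s_{kl}+O_P(n^{-1})$ and
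$\hat s_{mm}\hat s_{kl}+2\hat s_{mk}\hat s_{ml}=\hat s_{kl}+O_P(n^{-1})$,
respectively. For both orders the result is
\begin{align*}
K_{k^{r-1}l}&=\hat\xi_{rkl}+\lambda_{rk}\hat s_{kl}+o_P(n^{-1/2}),\\
\sum_{m\ne k,l}K_{m^{r-2}kl}&=\hat\rho_{rkl}+o_P(n^{-1/2}).
\end{align*}
Insert these in \eqref{eq:lin}. Since
$\hat s_{kl}+\hat w_{lk}=-\hat w_{kl}+o_P(\eps)$ by \eqref{eq:white}, we
obtain \eqref{eq:c1}--\eqref{eq:c3}.
\end{proof}

\begin{proof}[Proof of consistency in Theorems~\ref{th:D}--\ref{th:J}]
Each criterion is a polynomial in $\m u$ or $\m U$. By \eqref{eq:V} and the
law of large numbers, its coefficients converge in probability to their
population values, so it converges uniformly on its compact domain. The
convergence is almost sure when $\hV=\hS^{-1/2}$.

Let $G$ be the limit of $\hat G$. We use a form of the contrast inequality of
\citet{Comon94} and VNO. For a unit vector $\m u$ we have
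$\sum_mu_m^{2r-4}\le1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chain}
G(\m u)=\sum_ra_r\Bigl(\sum_mu_m^r\lambda_{rm}\Bigr)^2
\le H(\m u):=\sum_mu_m^4d_m\le\sum_mu_m^2d_m .
\end{equation}
All three quantities equal $d_m$ at $\pm\m e_m$. Equality in the last step
requires $u_m\in\{0,\pm1\}$ whenever $d_m>0$. Under
Assumption~\ref{as:zero}, this forces $\m u$ to be a signed basis vector.

\emph{Theorems~\ref{th:S}--\ref{th:J}.} The limiting criterion in
Definition~\ref{def:sym} is $\sum_kG(\m u_k)$. In Definition~\ref{def:jade}
it is $\sum_kH(\m u_k)$, because $\m C^I$ tends to
$\lambda_{rm}\m e_m\m e_m^T$ if $I=m^{r-2}$, and to zero if $I$ is mixed.
Summing \eqref{eq:chain} over the rows shows that both are at most
$\sum_md_m$, with equality exactly at the signed permutation matrices.

In Definition~\ref{def:fobi}, $\m C_r$ tends to
$\boldsymbol\Lambda_r=\diag(\lambda_{r1},\dots,\lambda_{rp})$. The Frobenius
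norm is orthogonally invariant, so the limiting criterion is maximal exactly
when each $\m U\boldsymbol\Lambda_r\m U^T$ is diagonal. The rows of $\m U$
are then common eigenvectors of the $\boldsymbol\Lambda_r$. By
Assumption~\ref{as:dist}, they are again signed basis vectors.

In all three cases, by compactness, the limiting criterion is bounded away
from its maximum outside any neighborhood of the signed permutation matrices.
By uniform convergence, the distance of a global maximizer $\hU$ from these
matrices tends to zero in probability. Reordering the rows and changing their
signs does not affect the criteria, and gives $\hU\to_P\Ip$ and
$\hW\to_P\Ip$.

\emph{Theorem~\ref{th:D}.} Fix an outcome on which $\hS\to\Ip$ and
$\hat G\to G$ uniformly. Let $\m U$ be a limit point of global maximizers
$\hU$. If a unit vector $\m v$ is orthogonal to $\m u_1,\dots,\m u_{k-1}$,
then $\hU^T\m U\m v$ is feasible at step $k$ and tends to $\m v$ along the
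subsequence. Hence $G(\m u_k)\ge G(\m v)$. By \eqref{eq:chain} and induction
on $k$, we get $\m u_k=\pm\m e_m$, where $d_m$ is largest among the indices
not yet used. If $d_1>\dots>d_p$, then $m=k$, as claimed.

For the local solutions, let $k<p$ and $\tau=1-(\m u^T\m e_k)^2$. By
\eqref{eq:chain},
\[
G(\m u)\le d_k(1-\tau)^2+\tau^2\max_md_m<d_k
\]
for small $\tau>0$. So $\m e_k$ is the only maximizer of $G$ on a small
closed spherical cap around it (compare \citealp{DL95}). Given
$\hu_j\to\m e_j$ for $j<k$, let $\hu_k$ maximize $\hat G$ over the feasible
vectors in this cap. Orthonormalizing $\m e_k$ against
$\hu_1,\dots,\hu_{k-1}$ gives a feasible vector that tends to $\m e_k$. Thus
$G(\hu_k)\to d_k$ and $\hu_k\to\m e_k$. Eventually $\hu_k$ is interior to the
cap, and is therefore a local maximizer at step $k$. The last row is fixed by
orthogonality up to its sign, and with the right sign it tends to $\m e_p$.
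\end{proof}

\begin{proof}[Proof of the expansions in Theorems~\ref{th:D}--\ref{th:J}]
Lemma~\ref{lem:key} applies to every consistent sequence of local solutions.
Substituting it in \eqref{eq:eeD} gives
\begin{equation}\label{eq:linD}
\sum_r ra_r\lambda_{rk}(\hat\xi_{rkl}-\lambda_{rk}\hat w_{kl})=o_P(\eps).
\end{equation}

In \eqref{eq:eeJ}, a product of two mixed cumulants is $O_P(\eps^2)$. The
string $Ikl$ is always mixed, and $Ikk$ is mixed unless $I=k^{r-2}$. So
\eqref{eq:eeS} and \eqref{eq:eeJ} both imply
\begin{equation}\label{eq:SJ}
\sum_r b_r(c_{k^r}c_{k^{r-1}l}-c_{l^r}c_{l^{r-1}k})=O_P(\eps^2),
\end{equation}
with $b_r=ra_r$ and $b_r=a_r$, respectively. By the lemma, this becomes
\begin{equation}\label{eq:linS}
\sum_r b_r\bigl[\lambda_{rk}\hat\xi_{rkl}-\lambda_{rl}\hat\xi_{rlk}
-\lambda_{rl}^2\hat s_{kl}
-(\lambda_{rk}^2+\lambda_{rl}^2)\hat w_{kl}\bigr]=o_P(\eps).
\end{equation}

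In \eqref{eq:M}, the row sums of $\hU=\hW\hV^{-1}$ tend to one. Hence
$M^{(r)}_{kk}\to_P\lambda_{rk}$, and for $k\ne l$ the element $M^{(r)}_{kl}$
is, up to $o_P(\eps)$, the sum of \eqref{eq:c1}, \eqref{eq:c2} and
\eqref{eq:c3}. Thus \eqref{eq:eeC} becomes
\begin{multline}\label{eq:linC}
\sum_r a_r(\lambda_{rk}-\lambda_{rl})
\bigl[\hat\xi_{rkl}+\hat\xi_{rlk}+\lambda_{rl}\hat s_{kl}+\hat\rho_{rkl}\\
-(\lambda_{rk}-\lambda_{rl})\hat w_{kl}\bigr]=o_P(\eps).
\end{multline}

In each of \eqref{eq:linD}, \eqref{eq:linS} and \eqref{eq:linC}, the
coefficient of $\hat w_{kl}$ is a constant, and it is nonzero by the
hypothesis of the theorem. Solving for $\hat w_{kl}$ gives the stated
quotient, plus a remainder $o_P(\eps)$. The quotient is $O_P(n^{-1/2})$ by
the central limit theorem. So the elements of $\hW-\Ip$ above the diagonal
are $O_P(n^{-1/2})+o_P(\eps)$, and by \eqref{eq:white} so are all the others.
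This says that $\eps(1-o_P(1))=O_P(n^{-1/2})$, whence $\eps=O_P(n^{-1/2})$.
All remainders are therefore $o_P(n^{-1/2})$, which proves the four
expansions and \eqref{eq:common}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asv}]
Up to $o_P(n^{-1/2})$, the expansions express $\hW-\Ip$ as an average of
independent, identically distributed, centered and square integrable
matrices. This gives the normal limit, and
$ASV(\hat w_{kk})=\mathrm{Var}(z_k^2)/4$. For $k\ne l$, consider the groups
of variables
\[
(h_{rk}z_l)_r,\qquad (h_{rl}z_k)_r,\qquad z_kz_l,\qquad
\bigl((z_m^{r-2}-Ez_m^{r-2})z_kz_l\bigr)_r\quad(m\ne k,l).
\]
Their covariance matrices are $\bG_k$, $\bG_l$, $1$ and $\bT_m$. Different
groups are uncorrelated, because $E(h_{rk}z_k)=0$ and because the group with
index $m$ has a centered factor that is independent of all other groups.
Adding the variances of the groups gives the formulas.
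\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eq}]
After rescaling, both estimates satisfy \eqref{eq:SJ} with the same $b_r$,
and for both $\eps^2=O_P(n^{-1})$. Insert \eqref{eq:lin} and subtract the two
equations. For $\m D=\hW_S-\hW_J$ and $k\neq l$, this leaves
\[
\sum_rb_r(K_{k^r}^2D_{lk}-K_{l^r}^2D_{kl})=O_P(n^{-1}).
\]
Also $\m D+\m D^T=O_P(n^{-1})$ by \eqref{eq:white}. Since
$\sum_rb_r(K_{k^r}^2+K_{l^r}^2)$ has a positive limit, $\m D=O_P(n^{-1})$.
\end{proof}

\end{document}
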